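\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\lc}{\mathrm{lc}}
\newcommand{\hD}{\widehat D}
\newcommand{\hU}{\widehat U}
\newcommand{\hnu}{\widehat\nu}

\title[Constrained martingale transport between arbitrary uniform laws]
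{Sharp thresholds for one-sided constrained martingale transport between arbitrary uniform laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the minimization of $\mathbb E[h(Y-X)]$ over martingale couplings
of $\Unif[-1,1]$ and $\Unif[-1-\lambda,1+\lambda]$ subject to $Y\geq X-k$,
for costs $h$ with convex derivative. The problem is feasible when
$k\geq\lambda$. For $\lambda=1$, Bayraktar and Zhang showed that one
coupling minimizes all these costs. We decide for every pair
$(\lambda,k)$ whether such a common optimizer exists. It does if and only
if $k=\lambda\geq1$ or $k\geq k_*(\lambda)$, where $k_*$ equals $1$ on
$(0,1]$, $\lambda^2$ on $[1,2]$, and $\lambda^3/(\lambda^2-2)$ on
$[2,\infty)$. Thus $\lambda=1$ is the only width for which every feasible
$k$ has a common optimizer. Whenever it exists, we construct the common
optimizer and prove that it is the only minimizer of each cost with
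strictly convex derivative. It is carried by two graphs in one
constrained regime and by three in the other.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

For $\lambda,k>0$ and $L=1+\lambda$, we study the problem
\[
 \inf\mathbb E[h(Y-X)],\qquad
 X\sim\Unif[-1,1],\quad Y\sim\Unif[-L,L],\quad
 \mathbb E[Y\mid X]=X,\quad Y\geq X-k,
\]
where $h$ is $C^1$ and $h'$ is convex. After an affine change of variable,
this covers every pair of distinct uniform laws in convex order. We call
a coupling a \emph{common optimizer} if it solves the problem for all
such $h$ at once.

Without the constraint, the left-curtain coupling is a common optimizer.
Bayraktar and Zhang \cite[Theorem~2.1]{BZ} proved that for $\lambda=1$ a
common optimizer exists for every feasible $k$, and that it is carried by
two graphs. They do not prove uniqueness, and for other marginals they
give only conditions for feasibility \cite[Remark~6.1]{BZ}.

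Theorem~\ref{thm:main} settles existence and uniqueness for all uniform
marginals. The problem is feasible for $k\geq\lambda$, and a common
optimizer fails to exist exactly when
\[
 \lambda\leq k<1,\qquad\text{or}\qquad
 \lambda>1\ \text{ and }\ \lambda<k<k_*(\lambda),
\]
with the explicit threshold $k_*$ in \eqref{eq:threshold}. For each
$\lambda\neq1$ this is a nonempty interval of values of $k$. The target
$\Unif[-3,3]$, for example, has a common optimizer at $k=2$ and for
$k\geq4$, and has none for $2<k<4$. When a common optimizer exists, it is
the only minimizer of every cost with strictly convex derivative. This
statement is new also for $\lambda=1$.

There are two constrained regimes. Put $b=k-L$, so that the constraint
affects the sources in $(b,1]$. For $\max\{1,\lambda^2\}\leq k<\lambda+2$,
each of these sources is split between $x-k$ and one upper target, as in
\cite{BZ} (Proposition~\ref{prop:two}). In the second regime the line
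$y=x-k$ takes all the target mass that it can reach, and each source in
$(b,1)$ needs two further targets (Proposition~\ref{prop:three}). This
three-graph coupling has a closed form and minimizes all martingale
Spence--Mirrlees costs (Theorem~\ref{thm:three}).

For the two-graph coupling we use the dual functions of \cite{BZ}, which
are defined by a Volterra equation. The difficulty is that the upper
displacement need not be monotone. In \cite{BZ} this is handled by
estimates with numerical constants specific to $\lambda=1$. We use
instead an exact formula, \eqref{eq:critical}, for the dual gap at a
critical point. Its sign is controlled by the mass and first-moment
equations (Lemma~\ref{lem:key}), and one argument covers all parameters.

The nonexistence results compare truncated quadratic costs with the mass
on the line $y=x-k$, which a common optimizer has to maximize. For
$\lambda>1$, one such cost determines the transport from the largest
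sources, and an explicit deformation then increases the mass on the line
(Theorem~\ref{thm:non-large}). For $k<1$, maximality of this mass forces
the upper displacement to decrease near $x=1$, and we show that this is
incompatible with optimality for all costs
(Theorem~\ref{thm:non-small}). In these two ranges we do not determine
the minimizers of individual costs.

In robust pricing \cite{BHLP}, the constraint is a prediction set in the
sense of \cite{HO}, which limits the fall in price between two
maturities. A common optimizer is then one model that attains the lower
price bound for every payoff in the class. Our result shows that such a
model can disappear, and then reappear, as the limit on the fall is
relaxed.

The left-curtain coupling and the shadow of a measure were introduced in
\cite{BJ}. Optimality for Spence--Mirrlees costs is studied in
\cite{HLT,BHLT}, and further constructions are given in \cite{BJ2,HN}.
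Lemmas~\ref{lem:comparison} and~\ref{lem:nested} below are elementary
cases of the shadow construction. For ordinary transport, a one-sided
constraint is treated in \cite{NW}, where one coupling is optimal for a
whole class of costs under general marginals. We use two duality theorems
as stated in the literature: the one for domain constraints in
\cite{BZZ}, and the dual attainment theorem of \cite{BNT}. Both enter
only in Section~\ref{sec:small}. From \cite{BZ} we take the two-graph
construction, the reduction to truncated quadratics, and the Volterra
equation, and we prove everything that we need about them.

The main theorem is stated in Section~\ref{sec:problem}. The couplings
are built in Section~\ref{sec:construction}, and
Section~\ref{sec:optimality} proves optimality and uniqueness.
Section~\ref{sec:nonexistence} proves nonexistence.
Sections~\ref{sec:examples} and~\ref{sec:conclusion} give examples and
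list the regimes.

\section{The problem and main result}\label{sec:problem}

Fix $\lambda,k>0$ and write
\[
 L=1+\lambda,\qquad b=k-L,\qquad \kappa=k/\lambda.
\]
To avoid factors $1/2$, we give the marginals and their couplings total
mass $2$:
\[
 \mu(\dd x)=\1_{[-1,1]}(x)\dd x,\qquad
 \nu(\dd y)=L^{-1}\1_{[-L,L]}(y)\dd y.
\]
A coupling is written $\pi(\dd x,\dd y)=\mu(\dd x)\pi_x(\dd y)$, with
probability measures $\pi_x$. Let $\M$ be the set of couplings of $\mu$
and $\nu$ such that $\pi_x$ has mean $x$ for almost every $x$. Let
$\M_k$ consist of those $\pi\in\M$ that are carried by $\{y\geq x-k\}$.
We denote by $\HH$ the set of $h\in C^1([-L-1,L+1])$ with convex
derivative, and put
\[
 \pi(h)=\int h(y-x)\dd\pi,\qquad V_k(h)=\inf_{\pi\in\M_k}\pi(h).
\]
A \emph{common optimizer} is a $\pi\in\M_k$ with $\pi(h)=V_k(h)$ for all
$h\in\HH$. Define
\begin{equation}\label{eq:threshold}
 k_*(\lambda)=
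 \begin{cases}
  1,&0<\lambda\leq1,\\
  \lambda^2,&1\leq\lambda\leq2,\\
  \lambda^3/(\lambda^2-2),&\lambda\geq2.
 \end{cases}
\end{equation}
One has $\lambda\leq k_*(\lambda)\leq\lambda+2$. Equality holds on the
left only at $\lambda=1$, and on the right only at $\lambda=2$.

\begin{theorem}[Existence and uniqueness of a common optimizer]\label{thm:main}
The set $\M_k$ is nonempty exactly when $k\geq\lambda$. A common
optimizer exists if and only if
\[
 k\geq k_*(\lambda)\qquad\text{or}\qquad k=\lambda\geq1.
\]
In that case there is exactly one, denoted by $\pi_k$, and it is the only
minimizer over $\M_k$ of each $h\in\HH$ with strictly convex derivative.
It has one of the following forms.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item\label{item:two} If $\lambda<2$, $k_*(\lambda)\leq k<\lambda+2$, and
$(\lambda,k)\neq(1,1)$, then $\pi_k$ is carried by the graphs of the maps
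$D,U$ in Proposition~\ref{prop:two}. The map $U$ increases, $D$ decreases
on $[-1,b]$, and $D(x)=x-k$ on $[b,1]$.
\item\label{item:three} If $\lambda>2$ and $k_*(\lambda)\leq k<\lambda+2$,
or if $k=\lambda\geq1$, then $\pi_k$ agrees with the left-curtain
coupling for $x<b$ and has the conditional laws \eqref{eq:three-kernel}
for $b<x<1$. These have three atoms unless $\lambda=1$.
\item\label{item:free} If $k\geq\lambda+2$, then $\pi_k$ is the
left-curtain coupling.
\end{enumerate}
In cases \ref{item:three} and \ref{item:free}, $\pi_k$ also minimizes
$\int\Phi\dd\pi$ over $\M_k$ for every continuous $\Phi(x,y)$ such that
$\partial_x\Phi$ is continuous and concave in $y$.
\end{theorem}

For $\lambda=1$, the existence statement is the main theorem of \cite{BZ}.

\subsection{Reduction of the cost class}

Put
\[
 h_\tau(z)=\tfrac12(z-\tau)_+^2\quad(\tau\in\R),\qquad
 B(\pi)=\pi\{(x,y):y=x-k\}.
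\]
We call $B(\pi)$ the \emph{boundary mass} of $\pi$.

\begin{lemma}\label{lem:reduction}
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em]
\item A coupling in $\M_k$ that minimizes every $h_\tau$ is a common
optimizer.
\item A common optimizer maximizes $B$ over $\M_k$.
\item If a common optimizer exists and $h'$ is strictly convex, then every
minimizer of $h$ is a common optimizer.
\end{enumerate}
\end{lemma}

\begin{proof}
A polynomial of degree at most two has the same cost for all $\pi\in\M$.
Piecewise linear interpolation of $h'$ approximates $h\in\HH$ uniformly
by such a polynomial plus a finite nonnegative combination of the
$h_\tau$. This proves (a). The costs
$-\varepsilon^{-2}(\varepsilon-k-z)_+^2$ belong to $\HH$ and converge
boundedly on $\{z\geq-k\}$ to $-\1_{\{z=-k\}}$ as
$\varepsilon\downarrow0$. This proves (b).

For (c), let $\pi^*$ be a common optimizer and let $\pi$ minimize $h$. The
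second derivative of $h'$ is a measure $m$ with full support in
$(-L-1,L+1)$. For a compact subinterval $J$, both
$h_J=\int_Jh_\tau\,m(\dd\tau)$ and $h-h_J$ belong to $\HH$, so
$\pi(h_J)=\pi^*(h_J)$. The nonnegative continuous function
$\tau\mapsto\pi(h_\tau)-\pi^*(h_\tau)$ therefore vanishes on
$(-L-1,L+1)$. For other $\tau$, the cost $h_\tau$ is quadratic or zero on
$[-L-1,L+1]$. Now apply (a).
\end{proof}

\subsection{Feasibility and the left-curtain coupling}

For $\pi\in\M$, let $\nu_t^\pi(A)=\pi([-1,t]\times A)$ be the target
measure of the sources up to $t$. These measures increase with $t$, are
continuous in total variation, and have the mass and first moment of
$\mu|_{[-1,t]}$. Conversely, an increasing family with these masses and
first moments determines a unique martingale transport. For $\Phi$ as in
Theorem~\ref{thm:main}, Fubini's theorem gives
\begin{equation}\label{eq:layers}
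 \int\Phi\dd\pi=\int\Phi(1,y)\,\nu(\dd y)
 +\int_{-1}^1\!\int\bigl[-\partial_x\Phi(t,y)\bigr]\,\nu_t^\pi(\dd y)\dd t.
\end{equation}
The integrand in brackets is convex in $y$. For $\Phi(x,y)=h(y-x)$ it
equals $h'(y-t)$.

\begin{lemma}[Comparison with an interval]\label{lem:comparison}
Let $\eta$ be a finite atomless measure with compact support, and let
$D<U$. Suppose that $0\leq\eta'\leq\eta$ has the mass and first moment of
$\eta^*=\eta|_{[D,U]}$. Then $\int f\dd\eta'\geq\int f\dd\eta^*$ for every
continuous convex $f$. If $f$ is not affine on $[D,U]$, equality implies
$\eta'=\eta^*$.
\end{lemma}

\begin{proof}
Subtract from $f$ the affine function that agrees with it at $D$ and $U$.
The difference and the measure $\eta'-\eta^*$ are both nonpositive on
$[D,U]$ and nonnegative outside. If $f$ is not affine on $[D,U]$, the
difference vanishes only at $D$ and $U$.
\end{proof}

We shall use the following fact several times. If a measure has mass $j>0$
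and density at most $1/R$, then its support extends at least $Rj/2$ to
each side of its mean.

\begin{lemma}[Nested intervals]\label{lem:nested}
Let $R>1$. Let $\eta$ have compact support, density at most $1/R$, and the
mass and first moment of Lebesgue measure on $[x_-,x_+]$. For each
$t\in(x_-,x_+]$, exactly one restriction of $\eta$ to an interval has the
mass and first moment of Lebesgue measure on $[x_-,t]$. Let $[D(t),U(t)]$
be the convex hull of its support. Then $D$ is strictly decreasing, $U$ is
strictly increasing, and $D(t)<x_-<t<U(t)$. In particular, these
restrictions define a martingale transport from Lebesgue measure on
$[x_-,x_+]$ to $\eta$.
\end{lemma}

\begin{proof}
Put $m=x_+-x_-$ and $j=t-x_-<m$, and let $Q$ be the quantile function of
$\eta$ on $(0,m)$. The average of $Q$ over $(s,s+j)$ is continuous and
strictly increasing in $s\in[0,m-j]$. At $s=m-j$ it exceeds
$(x_-+x_+)/2$. Since $Q(s)-Rs$ is nondecreasing, at $s=0$ it is at most
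\[
 \frac{x_-+x_+}2-\frac{R(m-j)}2<\frac{x_-+t}2.
\]
It therefore equals $(x_-+t)/2$ for exactly one $s$, and $0<s<m-j$.
Applying this to $\eta|_{[D(t'),U(t')]}$ with $t'>t$ gives strict nesting.
The bounds on $D(t)$ and $U(t)$ follow from the fact stated above.
\end{proof}

For $\eta=\nu$, the lemma gives the left-curtain coupling, with maps
\begin{equation}\label{eq:lc}
 D_{\lc}(x)=-1-\frac\lambda2(x+1),\qquad
 U_{\lc}(x)=x+\frac\lambda2(x+1).
\end{equation}

\begin{proposition}[Feasibility]\label{prop:feasibility}
The set $\M_k$ is nonempty if and only if $k\geq\lambda$. For
$k\geq\lambda+2$, one has $\M_k=\M$.
\end{proposition}

\begin{proof}
If $k<\lambda$, no source can reach $[-L,-1-k)$. By \eqref{eq:lc}, the
left-curtain coupling satisfies $y-x\leq\lambda$, so its image under
$(x,y)\mapsto(-x,-y)$ belongs to $\M_\lambda$. Finally,
$y-x\geq-\lambda-2$ on $[-1,1]\times[-L,L]$.
\end{proof}

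\section{Construction of the couplings}\label{sec:construction}

In this section $\lambda\leq k<\lambda+2$, so that $-1\leq b<1$ and
$\kappa\geq1$.

\subsection{The three-graph coupling}

Sources above $t$ cannot reach $[-L,t-k]$. Hence
\begin{equation}\label{eq:forced}
 \nu_t^\pi=\nu\quad\text{on }[-L,t-k],\qquad \pi\in\M_k,\quad b\leq t\leq1.
\end{equation}
We try to place the rest of $\nu_t^\pi$ on a single interval. For
$t\in[b,1]$, put
\[
 u=t+\kappa\geq b+\kappa=L(\kappa-1),\qquad \gamma=L(\kappa^2-1),
\]
and define
\begin{equation}\label{eq:hat}
 \hU(t)=\frac12\Bigl(Lu-\frac\gamma u\Bigr),\qquad
 \hD(t)=\hU(t)-\lambda u.
\end{equation}
The quotient $\gamma/u$ is read as zero when $\kappa=1$. The map $\hU$ is
strictly increasing, $\hU(1)=L$, and $\hD(1)=1-k$. If $k>\lambda$, then
$\hD(b)=D_{\lc}(b)$ and $\hU(b)=U_{\lc}(b)$. Whenever $\hD(t)\geq1-k$, set
\[
 \hnu_t=\nu|_{[-L,t-k]}+\nu|_{[\hD(t),\hU(t)]}.
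\]
This measure has the mass and first moment of $\mu|_{[-1,t]}$, because
\[
 (t-k+L)+\lambda u=L(t+1),\qquad
 (t-k)^2-L^2+\lambda(u^2-\gamma)=L(t^2-1).
\]
The family $\hnu_t$ increases where $\hD$ is nonincreasing, and
\begin{equation}\label{eq:hat-derivative}
 \hD'(t)=\hU'(t)-\lambda=\frac{u-\hU(t)}u
 =\frac12\Bigl(1-\lambda+\frac\gamma{u^2}\Bigr).
\end{equation}
For $k>\lambda>1$, this expression is positive for $t<c$ and negative for
$t>c$, where
\[
 c=\sqrt{\gamma/(\lambda-1)}-\kappa.
\]
Substituting $u=1+\kappa$ and $u=L(\kappa-1)$ shows that
\begin{equation}\label{eq:c}
 c<1\iff k<\lambda^2,\qquad
 c>b\iff\lambda^2(\kappa-1)<2\kappa\iff(\lambda^2-2)k<\lambda^3.
\end{equation}

\begin{proposition}[The three-graph coupling]\label{prop:three}
In case \ref{item:three} of Theorem~\ref{thm:main}, there is a coupling
$\pi_k\in\M_k$ with $\nu^{\pi_k}_t=\nu|_{[D_{\lc}(t),U_{\lc}(t)]}$ for
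$t\leq b$ and $\nu^{\pi_k}_t=\hnu_t$ for $t\geq b$. Its conditional laws
for $b<x<1$ are
\begin{equation}\label{eq:three-kernel}
 \frac1L\Bigl(\delta_{x-k}+|\hD'(x)|\,\delta_{\hD(x)}
 +\hU'(x)\,\delta_{\hU(x)}\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
If $k=\lambda\geq1$, then $\hD'=(1-\lambda)/2$. Otherwise $c\leq b$ by
\eqref{eq:c}. In both cases $\hD'\leq0$ on $(b,1)$, strictly if
$\lambda>1$, and so $\hD\geq1-k$. The two families agree at $t=b$, and
together they increase from $0$ to $\nu$. Differentiation in $t$ gives
\eqref{eq:three-kernel}. The constraint holds since
$\hD(x)\geq1-k>x-k$.
\end{proof}

\subsection{Transport along the constraint}

Assume now that $k\geq1$ and $\lambda<k<\lambda+2$. Following \cite{BZ},
we split a source $x$ between $x-k$ and $U(x)=x+w(x)$. The martingale
weights give the conditional law
\begin{equation}\label{eq:two-kernel}
 p(x)\delta_{x-k}+(1-p(x))\delta_{U(x)},\qquad p=\frac w{w+k}.
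\end{equation}
The upper graph has target density $1/L$ when
\begin{equation}\label{eq:ode}
 U'=\frac{Lk}{w+k},\qquad\text{that is,}\qquad w'=\frac{\lambda k-w}{w+k}.
\end{equation}
For the nonexistence proof we need to start this equation at points other
than $1$. Call $s\in(b,1]$ \emph{admissible} if
\[
 \hD(s)\geq1-k,\qquad 0<\hU(s)-s\leq\min\{\kappa,\lambda k\}.
\]

\begin{lemma}[The terminal-value problem]\label{lem:ode}
Let $s$ be admissible. The solution of \eqref{eq:ode} with $U(s)=\hU(s)$
exists on $[b,s]$. There $w$ is positive and nondecreasing, and
$U(b)\geq\hD(s)$. The function
\begin{equation}\label{eq:residual}
 \bar r(y)=\Bigl(\frac1L-p(y+k)\Bigr)\1_{[-L,s-k)}(y)
 +\frac1L\1_{[\hD(s),U(b)]}(y)
\end{equation}
takes values in $[0,1/L]$, and $\bar\nu(\dd y)=\bar r(y)\dd y$ has the
mass and first moment of $\mu|_{[-1,b]}$.
\end{lemma}

\begin{proof}
Let $a\in[b,s)$ be the smallest number such that the solution exists on
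$(a,s]$ with $w>0$ and $U>\hD(s)$. The solution extends to $a$. Since the
constant $\lambda k$ solves the equation for $w$, we have
$w\leq\lambda k$ and $w'\geq0$. Hence $w\leq\kappa$, and $p$ is
nondecreasing with $p\leq1/L$.

Remove from $\hnu_s$ the targets of the sources in $[a,s]$ under
\eqref{eq:two-kernel}. The remainder has density $1/L$ on $[-L,a-k]$ and
on $[\hD(s),U(a)]$, and density $1/L-p(y+k)$ on $[a-k,s-k]$. Its mass is
$a+1>0$ and its mean is $(a-1)/2$. As its density is at most $1/L$, its
support extends beyond $a$. Thus $w(a)>0$. If $U(a)=\hD(s)$, the remainder
has a nonincreasing density on $[-L,s-k]$ and no other mass. Then
$a-1\leq s-k-L$, so $a\leq2-k-L\leq b$ because $k\geq1$. By minimality,
$a=b$ in every case, and the remainder is $\bar\nu$.
\end{proof}

For admissible $s$, let $\pi^s$ be the transport given by
\eqref{eq:two-kernel} on $[b,s]$, and by Lemma~\ref{lem:nested} with
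$\eta=\bar\nu$ on $[-1,b]$. It is a martingale transport from
$\mu|_{[-1,s]}$ to $\hnu_s$. It satisfies $y\geq x-k$, since the
constraint is void for $x\leq b$.

\begin{proposition}[The two-graph coupling]\label{prop:two}
In case \ref{item:two} of Theorem~\ref{thm:main}, the point $s=1$ is
admissible and $\pi_k:=\pi^1$ belongs to $\M_k$. It is carried by the
graphs of absolutely continuous maps $D,U$ with $D(-1)=U(-1)=-1$. The map
$U$ increases strictly to $U(1)=L$, the map $D$ decreases strictly on
$[-1,b]$, and $D(x)=x-k$ on $[b,1]$. With $v(x)=x-D(x)$ and $w(x)=U(x)-x$,
\begin{equation}\label{eq:balance}
 \bar r(U)U'=\frac v{v+w},\qquad -\bar r(D)D'=\frac w{v+w}
\end{equation}
at every point of $(-1,b)$ where $D$ and $U$ differ from $1-k$.
\end{proposition}

\begin{proof}
Here $k\geq\max\{1,\lambda^2\}$ and $k>\lambda$. Since $\hU(1)-1=\lambda$,
the point $1$ is admissible, and $\hnu_1=\nu$. We have $w<\kappa$ on
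$[b,1)$: if $k>1$ then $w<\lambda\leq\kappa$ there, and if $k=1$ then
$w=\lambda<\kappa$. Thus $\bar r$ is positive, continuous and
nonincreasing on $[-L,1-k)$, and equals $1/L$ on $[1-k,U(b)]$.

The quantile function of $\bar\nu$ is therefore continuous. So are the
maps of Lemma~\ref{lem:nested}, which tend to $-1$ at $x=-1$ and equal
$-L$ and $U(b)$ at $x=b$. The implicit function theorem, applied to the
mass and first-moment equations, gives \eqref{eq:balance}. The maps are
piecewise monotone and $C^1$ off a finite set, hence absolutely
continuous.
\end{proof}

\section{Optimality and uniqueness}\label{sec:optimality}

\subsection{The three-graph and left-curtain regimes}

\begin{theorem}\label{thm:three}
In cases \ref{item:three} and \ref{item:free}, $\pi_k$ minimizes
$\int\Phi\dd\pi$ over $\M_k$ for every $\Phi$ as in
Theorem~\ref{thm:main}. It is the only common optimizer.
\end{theorem}

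\begin{proof}
Let $\pi\in\M_k$ and $t>-1$. By \eqref{eq:forced}, both $\nu_t^\pi$ and
$\nu_t^{\pi_k}$ equal $\nu$ on $(-\infty,t-k]$. On $(t-k,\infty)$, the
second measure is the restriction of $\nu$ to an interval.
Lemma~\ref{lem:comparison} with $\eta=\nu|_{(t-k,\infty)}$ shows that
$\pi_k$ minimizes the inner integral in \eqref{eq:layers} for every $t$.
If $\pi$ also minimizes the cost $z^3$, the equality case gives
$\nu_t^\pi=\nu_t^{\pi_k}$ for almost every $t$. Hence $\pi=\pi_k$.
\end{proof}

\subsection{The upper displacement in the two-graph regime}

In this subsection and the next we work in case~\ref{item:two}. If $k<2$,
define $x_0\in(-1,b]$ by $U(x_0)=1-k$. If $k\geq2$, put $x_0=-1$.

\begin{lemma}\label{lem:shape}
There is $x_1\in[x_0,b]$ such that $w$ is nondecreasing on $[-1,x_0]$ and
on $[x_1,1]$, while
\begin{equation}\label{eq:dip}
 w>\lambda v\ \text{ on }[x_0,x_1),\qquad
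 w'=\frac{\lambda v-w}{v+w}<0\ \text{ on }(x_0,x_1).
\end{equation}
If $x_0<x_1$, then $1<k<2$.
\end{lemma}

\begin{proof}
For $-1<x<x_0$, the density $\bar r$ is nonincreasing on $[D(x),U(x)]$.
Hence $(v+w)\bar r(U)\leq x+1<v$, and \eqref{eq:balance} gives $U'>1$. On
$(x_0,b)$ we have $\bar r(U)=1/L$, so $w'=(\lambda v-w)/(v+w)$ except at
one point at most. Since $v$ increases, $w-\lambda v$ decreases wherever
it is positive. The set where it is positive is therefore an interval
$(x_0,x_1)$, and it is empty if $w(x_0)\leq\lambda v(x_0)$. This is the
case for $k\geq2$. For $k=1$, we have $U(b)=b+\lambda=1-k$, so $x_0=b$.
Monotonicity on $[b,1]$ is part of Lemma~\ref{lem:ode}.
\end{proof}

For $k<2$ and $t\in[-1,b]$, write
\[
 \bar t=D(t)+k\in[b,1).
\]
The sources $t$ and $\bar t$ have the same lower target. The next lemma
bounds the rate at which $w$ decreases at $t$ by its increase from $t$ to
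$\bar t$.

\begin{lemma}[The main estimate]\label{lem:key}
Let $x_0\leq t<x_1$, and put
\[
 v=v(t),\quad W=w(t),\quad \delta=w(\bar t),\quad \rho=\delta-W,\quad
 T=\bar t-t=k-v>0.
\]
Then $\rho\geq0$ and
\begin{equation}\label{eq:key}
 LW(k+W)\rho\geq T(k-\lambda\delta)(W-\lambda v).
\end{equation}
\end{lemma}

\begin{proof}
\emph{1. Mass and first moment.}
Put $r=\rho/T$. Since $U(t)\geq1-k$, the sources in $[t,\bar t\,]$ are
transported onto the restriction of $\nu$ to
$[-L,D(t)]\cup[U(t),U(\bar t)]$. The second interval has length $(1+r)T$.
Equality of masses shows that the first has length
\begin{equation}\label{eq:length}
 \bar t-b=(\lambda-r)T.
\end{equation}
Equality of first moments about $\bar t$ reads
\[
 -LT^2=-(\lambda-r)T\bigl(2k+(\lambda-r)T\bigr)
       +(1+r)T\bigl(2W-(1-r)T\bigr),
\]
which simplifies to
\begin{equation}\label{eq:moment}
 2r(k+W+\lambda T)=2(\lambda k-W)-\lambda(1-\lambda)T.
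\end{equation}
Introduce the nonnegative numbers
\[
 \varepsilon=k-1,\qquad \theta=\lambda-\delta=w(1)-w(\bar t),\qquad
 g=U(t)-(1-k).
\]
Then $\lambda-W=\theta+\rho$, and \eqref{eq:length} becomes
\begin{equation}\label{eq:length2}
 (1-\lambda)T=2\varepsilon-\theta-2\rho-g.
\end{equation}
Inserting this in \eqref{eq:moment} gives
\begin{equation}\label{eq:moment2}
 2r(v+W)=(2+\lambda)\theta+\lambda g.
\end{equation}
In particular, $\rho\geq0$.

\medskip\noindent\emph{2. The case $\lambda\geq1$.}
Put $P=W-\lambda v>0$. Equation \eqref{eq:moment} can also be written as
\[
 k-\lambda\delta=(1-\lambda)(k+W+\lambda T/2)+r(k+W).
\]
Since $LW-P=\lambda(v+W)$, inequality \eqref{eq:key} is equivalent to
\begin{equation}\label{eq:key2}
 \lambda r(k+W)(v+W)\geq(1-\lambda)P\,(k+W+\lambda T/2).
\end{equation}
For $\lambda\geq1$ the right-hand side is nonpositive, so this holds.

\medskip\noindent\emph{3. The case $\lambda<1$.}
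Put $q=2r/(2+\lambda)$. As $T\leq k+W$, it suffices for \eqref{eq:key2}
that $(1-\lambda)P\leq\lambda q(v+W)$. By \eqref{eq:moment2},
\begin{equation}\label{eq:q}
 q(v+W)=\theta+\frac{\lambda g}{2+\lambda}.
\end{equation}
We have $P=\lambda T-\lambda\varepsilon-\theta-\rho$. Together with
\eqref{eq:length2} and \eqref{eq:q}, this gives
\[
 (1-\lambda)P=L(\lambda\varepsilon-\rho)-\theta-\lambda g
 \leq L(\lambda\varepsilon-\rho)-q(v+W).
\]
It therefore suffices to prove
\begin{equation}\label{eq:key3}
 \lambda\varepsilon\leq\rho+q(v+W)=q(k+W+\lambda T/2).
\end{equation}
If $\theta+\rho\geq\lambda\varepsilon$, this follows from \eqref{eq:q}.
Otherwise $P>0$ gives $\lambda T>2(\theta+\rho)=2(\lambda-W)$, so that
$k+W+\lambda T/2>k+\lambda$. It remains to show that $q\geq\omega$, where
$\omega=\lambda\varepsilon/(k+\lambda)$. By \eqref{eq:ode},
$w'\geq w'(1)=\omega$ on $[b,1]$. Hence
\[
 \theta\geq\omega(1-\bar t)=\omega(v+W-g).
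\]
Also $\lambda/(2+\lambda)\geq\omega$, because $k\leq2$. Now \eqref{eq:q}
gives $q\geq\omega$, and \eqref{eq:key3} follows.
\end{proof}

Define a continuous map $\sigma:[-L,L]\to[-1,1]$ as the inverse of
$D|_{[-1,b]}$ on $[-L,-1]$ and the inverse of $U$ on $[-1,L]$. For
$x\in[b,1]$, set
\[
 \alpha(x)=\sigma(x-k),\qquad \zeta(x)=x-k-\alpha(x).
\]
Since $x-k\leq U(b)$, we have $\alpha(x)\leq b$. We claim that
\begin{equation}\label{eq:window}
 \zeta(x)\leq w(x),\qquad w(s)\leq w(x)\quad\text{for }\alpha(x)\leq s\leq x.
\end{equation}
The second assertion is clear if $x_0=x_1$ or $\alpha(x)\geq x_1$.
Otherwise, by Lemma~\ref{lem:shape}, the maximum of $w$ on
$[\alpha(x),x]$ is attained at $x$ or at $t=\max\{\alpha(x),x_0\}$. From
$D(t)\leq D(\alpha(x))\leq x-k$ we get $\bar t\leq x$, and
Lemma~\ref{lem:key} gives $w(t)\leq w(\bar t)\leq w(x)$. The first
assertion follows because $\zeta(x)\leq w(\alpha(x))$.

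\subsection{The dual inequality}\label{sec:dual}

Fix $\tau\in\R$ and put $f(z)=h_\tau'(z)=(z-\tau)_+$. As in
\cite[Section~4]{BZ}, define $S$ by $S(-1)=0$ and
\begin{align}
 (v(x)+w(x))S(x)&=f(w(x))-f(-v(x)),&&-1<x\leq b,\label{eq:S-free}\\
 (k+w(x))S(x)&=f(w(x))-f(\zeta(x))+\int_{\alpha(x)}^xS(s)\dd s,
 &&b\leq x\leq1.\label{eq:S-bound}
\end{align}
The two formulas agree at $b$. The second is a linear Volterra equation
with continuous data, so Picard iteration from zero converges uniformly
to its continuous solution. We have
\begin{equation}\label{eq:S-bounds}
 0\leq S\leq1,\qquad S(x)=0\quad\text{if }w(x)\leq\tau.
\end{equation}
Indeed, this is clear on $[-1,b]$. The iteration preserves both
properties, by \eqref{eq:window} and the identity
$(w-\zeta)+(x-\alpha)=w+k$. Set
\begin{gather*}
 F(x)=\int_{-1}^xS(s)\dd s,\qquad E(x)=F(x)+f(w(x)),\\
 K(s,y)=f(w(s))-f(y-s)-S(s)(U(s)-y),\qquad
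 G_x(y)=\int_{\sigma(y)}^xK(s,y)\dd s.
\end{gather*}
The function $G$ is a dual gap. Namely,
\begin{equation}\label{eq:gap}
 G_x(y)=h_\tau(y-x)+\chi(y)-\ell_x(y),
\end{equation}
where $\ell_x(y)=\int_{-1}^x[S(s)(U(s)-y)-f(w(s))]\dd s$ is affine in $y$,
and $\chi(y)=\ell_{\sigma(y)}(y)-h_\tau(y-\sigma(y))$ is continuous.

\begin{lemma}[Equality on the graphs]\label{lem:contact}
The function $G_x$ is $C^1$, and with $t=\sigma(y)$,
\begin{equation}\label{eq:G-derivative}
 G_x'(y)=F(x)-F(t)+f(y-x)-f(y-t).
\end{equation}
Moreover, $G_x(D(x))=G_x(U(x))=0$ for all $x\in[-1,1]$.
\end{lemma}

\begin{proof}
The function $K(s,\cdot)$ is $1$-Lipschitz, and $K(\sigma(y),y)=0$ by its
definition and \eqref{eq:S-free}. Hence $|K(s,y')|\leq|y'-y|$ for $s$
between $\sigma(y)$ and $\sigma(y')$. The lower limit of integration thus
contributes $o(|y'-y|)$ to $G_x(y')-G_x(y)$, which proves
\eqref{eq:G-derivative}. By definition $G_x(U(x))=0$, and $G_x(D(x))=0$
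for $x\leq b$. On $[b,1]$, \eqref{eq:S-bound} gives
\[
 \frac{\dd}{\dd x}G_x(x-k)=K(x,x-k)+G_x'(x-k)
 =f(w)-(w+k)S+F(x)-F(\alpha)-f(\zeta)=0.
\]
Since $G_b(b-k)=0$, the proof is complete.
\end{proof}

The function $E$ is absolutely continuous, and it is nondecreasing
wherever $w$ is. On $(x_0,x_1)$, equations \eqref{eq:dip} and
\eqref{eq:S-free} give $E'=0$ if $w<\tau$, $E'=U'$ if $\tau<-v$, and
\begin{equation}\label{eq:E-derivative}
 E'=\frac{\lambda v-\tau}{v+w}\qquad\text{if }-v\leq\tau<w.
\end{equation}
Thus, up to a null set, $E'(t)<0$ only if
\begin{equation}\label{eq:bad}
 x_0<t<x_1\qquad\text{and}\qquad\lambda v(t)<\tau<w(t).
\end{equation}
The next lemma shows that $E$ still increases on average.

\begin{lemma}\label{lem:average}
If $x_0<x_1$, then
\[
 n(t):=\int_t^{\bar t}(1-S(s))(E(s)-E(t))\dd s\geq0,\qquad -1\leq t\leq b.
\]
\end{lemma}

\begin{proof}
The function $n$ is absolutely continuous and $n(b)=0$. Almost everywhere,
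\[
 -n'(t)=(1-S(\bar t))(E(\bar t)-E(t))\,|D'(t)|
        +E'(t)\int_t^{\bar t}(1-S(s))\dd s.
\]
We show that this is nonnegative. Since $\alpha(\bar t)=t$,
\eqref{eq:window} gives $E(\bar t)\geq E(t)$. We may therefore assume
\eqref{eq:bad}. Use the notation of Lemma~\ref{lem:key} and put
$\beta=F(\bar t)-F(t)\in[0,T]$. Then $E(\bar t)-E(t)=\rho+\beta$. From
\eqref{eq:S-bound}, \eqref{eq:balance} and \eqref{eq:residual},
\[
 1-S(\bar t)=\frac{k+\tau-\beta}{k+\delta},\qquad
 |D'(t)|=\frac W{v+W}\cdot\frac{L(k+\delta)}{k-\lambda\delta}.
\]
Together with \eqref{eq:E-derivative}, these give
\[
 -(v+W)n'(t)=\frac{LW(\rho+\beta)(k+\tau-\beta)}{k-\lambda\delta}
             -(T-\beta)(\tau-\lambda v).
\]
Since $T\leq k+\tau$, we have $k+\tau-\beta\geq(k+\tau)(T-\beta)/T$. By
\eqref{eq:key}, the first term on the right is therefore at least
\[
 (T-\beta)(k+\tau)\frac{W-\lambda v}{k+W}\geq(T-\beta)(\tau-\lambda v).
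\]
The last step uses $\tau<W$ and the fact that $(z-\lambda v)/(k+z)$
increases with $z>0$.
\end{proof}

\begin{theorem}[Optimality of the two-graph coupling]\label{thm:two}
In case \ref{item:two}, one has $G_x(y)\geq0$ for all $x\in[-1,1]$ and
$y\in[-L,L]$ with $y\geq x-k$. Consequently, $\pi_k$ is a common
optimizer.
\end{theorem}

\begin{proof}
\emph{1. Sources $x\leq b$, and targets above $U(x)$.}
By \eqref{eq:S-bounds}, $K(s,y)\leq0$ for $y\geq U(s)$. For $-1<s\leq b$,
the concave function $K(s,\cdot)$ vanishes at $D(s)$ and $U(s)$. It is
thus nonnegative between these points and nonpositive outside. The
intervals $[D(s),U(s)]$ increase on $[-1,b]$, and $U$ increases on
$[-1,1]$. Suppose that $x\leq b$ or $y\geq U(x)$. Then the integrand
defining $G_x(y)$ is nonnegative if $\sigma(y)\leq x$ and nonpositive if
$\sigma(y)>x$. In both cases $G_x(y)\geq0$.

\medskip\noindent\emph{2. The value at a critical point.}
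Let $x>b$, and suppose that the minimum of $G_x$ on $[x-k,U(x)]$ is
negative. By Lemma~\ref{lem:contact}, it is attained at an interior point
$y$. Put $t=\sigma(y)<x$ and $\beta=F(x)-F(t)\in[0,x-t]$, and define
\[
 \Xi(z)=\int_t^xK(s,z)\dd s,\qquad z\in\R.
\]
This function is concave, equals $G_x-G_t$ on $[-L,L]$, and has derivative
\[
 \Xi'(z)=\beta+f(z-x)-f(z-t).
\]
Since $G_t(y)=G_t'(y)=G_x'(y)=0$, we have $\Xi'(y)=0$ and
$G_x(y)=\max\Xi$. The derivative $\Xi'$ also vanishes at
$z=t+\tau+\beta$. Evaluate $\Xi$ there, using $S\cdot(w-\tau)=Sf(w)$ and
$\int_t^xf(z-s)\dd s=\beta^2/2$. This gives
\[
 \max\Xi=\int_t^x(1-S)f(w)\dd s-\int_t^x(s-t)S(s)\dd s+\frac{\beta^2}2.
\]
Integration by parts shows that
$\int_t^x(1-S(s))(F(x)-F(s))\dd s=\int_t^x(s-t)S(s)\dd s-\beta^2/2$.
Therefore
\begin{equation}\label{eq:critical}
 G_x(y)=\int_t^x(1-S(s))\bigl(E(s)-F(x)\bigr)\dd s.
\end{equation}
From $\Xi'(y)=0$ and $y\leq U(t)$ we obtain $\beta\leq f(w(t))$, that is,
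$F(x)\leq E(t)$. Hence
\begin{equation}\label{eq:critical2}
 0>G_x(y)\geq\int_t^x(1-S(s))\bigl(E(s)-E(t)\bigr)\dd s.
\end{equation}

\medskip\noindent\emph{3. The contradiction.}
By \eqref{eq:critical2}, $E$ is not nondecreasing on $[t,x]$. In view of
\eqref{eq:bad}, we must have $x_0<x_1$, $t<x_1$, and $\tau>0$.

Suppose first that $x\leq\bar t$. Then $D(t)\in[x-k,U(x)]$, so
$\Xi(D(t))=G_x(D(t))\geq G_x(y)=\max\Xi$. It follows that
$0=\Xi'(D(t))=\beta$, where we used $\tau>0$. Thus $F$ is constant on
$[t,x]$, and \eqref{eq:critical} gives $G_x(y)\geq0$.

Suppose next that $x>\bar t$. For $s\geq\bar t$, \eqref{eq:window} gives
$w(s)\geq w(\bar t)\geq w(t)$, so $E(s)\geq E(t)$. The integral in
\eqref{eq:critical2} is then at least $n(t)$, which is nonnegative by
Lemma~\ref{lem:average}. Both cases contradict $G_x(y)<0$.

\medskip\noindent\emph{4. Integration.}
For $\pi\in\M_k$, \eqref{eq:gap} and the martingale property give
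\[
 \pi(h_\tau)\geq\int\ell_x(x)\,\mu(\dd x)-\int\chi\dd\nu.
\]
By Lemma~\ref{lem:contact}, equality holds for $\pi_k$. As $\tau$ was
arbitrary, Lemma~\ref{lem:reduction}(a) applies.
\end{proof}

\subsection{Boundary mass and uniqueness}

We return to the transports $\pi^s$, defined for $k\geq1$ and
$\lambda<k<\lambda+2$.

\begin{lemma}[Maximal boundary mass]\label{lem:boundary}
Let $s$ be admissible, and let $\pi\in\M_k$ satisfy $\nu_s^\pi=\hnu_s$.
Then
\[
 \pi\{x\leq s,\ y=x-k\}\leq B(\pi^s).
\]
Equality implies $\pi_x=\pi^s_x$ for almost every $x\in(b,s)$.
\end{lemma}

\begin{proof}
Let $U$ be as in Lemma~\ref{lem:ode}. Put $\chi=1$ on $[-L,U(b)]$ and
\[
 \chi(U(x))=\exp\int_b^x\frac{U'(\xi)}{w(\xi)+k}\dd\xi,\qquad b\leq x\leq s.
\]
The slope $a(x)=\chi'(U(x))=\chi(U(x))/(w(x)+k)$ is positive and satisfies
$a'=a/(w+k)$. Hence $\chi$ is convex on $[-L,U(s)]$ and strictly convex on
$[U(b),U(s)]$. For $b<x<s$, its tangent at $U(x)$ is
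$\ell_x(y)=a(x)(y-x+k)$. This tangent vanishes at $x-k$, where $\chi=1$.
Put $\ell_x=1$ for $x<b$. Then
\[
 \1_{\{y=x-k\}}\leq\chi(y)-\ell_x(y),\qquad y\in[-L,U(s)],
\]
with equality $\pi^s$-almost everywhere. For $b<x<s$, equality holds only
at $x-k$ and $U(x)$. The integral of the right-hand side over
$\{x\leq s\}$ is the same for $\pi$ and $\pi^s$, which proves both claims.
\end{proof}

\begin{proposition}\label{prop:unique}
In case \ref{item:two}, $\pi_k$ is the only common optimizer.
\end{proposition}

\begin{proof}
Let $\pi$ be a common optimizer. Lemma~\ref{lem:reduction}(b) and
Lemma~\ref{lem:boundary} with $s=1$ show that $\pi$ and $\pi_k$ agree on
$\{x>b\}$. Hence $\nu_t^\pi=\nu_t^{\pi_k}$ for $t\geq b$, and
$\nu_t^\pi\leq\bar\nu$ for $t\leq b$. Apply \eqref{eq:layers} to the cost
$z^3$. The equality case of Lemma~\ref{lem:comparison} with
$\eta=\bar\nu$ gives $\nu_t^\pi=\nu_t^{\pi_k}$ for almost every $t\leq b$
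as well.
\end{proof}

\section{Nonexistence of a common optimizer}\label{sec:nonexistence}

\subsection{The range \texorpdfstring{$1<\lambda<k<k_*(\lambda)$}{1 < lambda < k < k*}}

\begin{theorem}\label{thm:non-large}
Let $1<\lambda<k<k_*(\lambda)$. No minimizer of $h_\kappa$ over $\M_k$
maximizes $B$ over $\M_k$. In particular, there is no common optimizer.
\end{theorem}

\begin{proof}
The hypothesis gives $k<\lambda^2$ and $(\lambda^2-2)k<\lambda^3$, so
$b<c<1$ by \eqref{eq:c}. By \eqref{eq:hat-derivative}, $\hD(c)>1-k$, and
$\hU(s)-s\leq\kappa$ for $s\leq c$, with equality at $c$. Also
$\kappa\leq\lambda k$. Thus every $s\leq c$ close enough to $c$ is
admissible.

\medskip\noindent\emph{1. Extension of $\pi^s$ to a coupling.}
Extend $\pi^c$ to $\widetilde\pi^c\in\M_k$ by using
\eqref{eq:three-kernel} on $(c,1)$. Then $\nu_t^{\widetilde\pi^c}=\hnu_t$
for $t\geq c$. For admissible $s<c$, let each $x\in(s,1)$ send weight
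$1/L$ to $x-k$. The remaining weight $\lambda/L$ must have mean
$x+\kappa$, and the remaining target is the restriction $\eta$ of $\nu$ to
$[1-k,\hD(s)]\cup[\hU(s),L]$. The measure $(L/\lambda)\eta$ has density at
most $1/\lambda<1$, and it has the mass and first moment of Lebesgue
measure on $[s+\kappa,1+\kappa]$. Lemma~\ref{lem:nested} supplies the
required conditional laws. Their targets are at least $1-k$, so we obtain
$\widetilde\pi^s\in\M_k$. For all admissible $s\leq c$,
\begin{equation}\label{eq:B}
 B(\widetilde\pi^s)=\frac{1-s}L+B(\pi^s)
 =\frac{1-s}L+(s-b)-\frac{\hU(s)-U^s(b)}L,
\end{equation}
where $U^s$ denotes the solution in Lemma~\ref{lem:ode}.

\medskip\noindent\emph{2. The transport $\pi^c$ satisfies $y-x\leq\kappa$.}
On $[b,c]$, we have $w\leq w(c)=\kappa$. Let $-1<t\leq b$, so that
$t+1\leq\lambda(\kappa-1)$, and let $[D(t),U(t)]$ be the interval used by
$\pi^c$. Put
\[
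 e=\hD(c)=-(\lambda-1)(c+\kappa)\leq-(\lambda^2-1)(\kappa-1),
\]
where the inequality follows from $c>b$. The residual density equals $1/L$
on $[e,U^c(b)]$. If $D(t)\geq e$, the interval is given by \eqref{eq:lc},
and $U(t)-t\leq\lambda^2(\kappa-1)/2<\kappa$ by \eqref{eq:c}. If $D(t)<e$,
then $U(t)\leq e+L(t+1)$, so
$U(t)-t\leq e+1+\lambda^2(\kappa-1)\leq\kappa$.

\medskip\noindent\emph{3. Minimizers of $h_\kappa$.}
For this cost, the inner integral in \eqref{eq:layers} is
$\int(y-t-\kappa)_+\,\nu_t^\pi(\dd y)$. For $t\leq c$ it vanishes under
$\widetilde\pi^c$, by Step~2. For $t>c$ it is minimized by $\hnu_t$, by
\eqref{eq:forced} and Lemma~\ref{lem:comparison}. That minimizer is
unique, since $\hD(t)<t+\kappa<\hU(t)$ by \eqref{eq:hat} and
\eqref{eq:hat-derivative}. Every minimizer $\pi$ of $h_\kappa$ therefore
satisfies $\nu_t^\pi=\hnu_t$ for all $t\geq c$. It agrees with
$\widetilde\pi^c$ on $\{x>c\}$, and Lemma~\ref{lem:boundary} gives
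$B(\pi)\leq B(\widetilde\pi^c)$.

\medskip\noindent\emph{4. Increasing the boundary mass.}
Let $s<c$ be close to $c$, and write $\hD,\hU$ for their values at $s$.
Differentiating the solution of \eqref{eq:ode} with respect to its
terminal data gives
\[
 \frac{\dd}{\dd s}U^s(b)=J\Bigl(\hU'-\frac{Lk}{\hU-s+k}\Bigr),\qquad
 J=\exp\int_b^s\frac{(U^s)'(x)}{U^s(x)-x+k}\dd x.
\]
Replace $x$ by $s$ in the term $-x$ of the denominator, and use
$U^s(b)\geq\hD>s-k$. This yields
\[
 J<\frac{\hU-s+k}{U^s(b)-s+k}\leq\frac{\hU-s+k}{\hD-s+k}.
\]
With $u=s+\kappa$, \eqref{eq:hat-derivative} gives $\hU'=\lambda+\hD'$ and
$Lk=\lambda(\hU-s+k)+\lambda u\hD'$. Since $\hU-\lambda u=\hD$, we obtain
from \eqref{eq:B}
\[
 L\frac{\dd}{\dd s}B(\widetilde\pi^s)
 =\hD'\cdot\Bigl(J\,\frac{\hD-s+k}{\hU-s+k}-1\Bigr)<0.
\]
Hence $B(\widetilde\pi^s)>B(\widetilde\pi^c)$. Step~3 and
Lemma~\ref{lem:reduction}(b) complete the proof.
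\end{proof}

\subsection{The range \texorpdfstring{$\lambda\leq k<1$}{lambda <= k < 1}}\label{sec:small}

Here $\kappa\geq1>\lambda$. For $\pi\in\M$, write $p(x)=\pi_x\{x-k\}$. The
part of $\pi$ on the line $y=x-k$ has target density $p(y+k)$. Therefore
$p\leq1/L$ almost everywhere, and the part off the line has target density
$1/L-p(y+k)$ on $(-L,1-k)$. We first describe the maximizers of $B$ near
$x=1$. To do so we drop the constraint and show that it then holds
automatically.

\begin{lemma}\label{lem:top}
Let $\lambda\leq k<1$, and let $\pi$ maximize $B$ over $\M_k$. For almost
every $x$ in a left neighborhood of $1$, the law $\pi_x$ is given by
\eqref{eq:two-kernel}, where $U$ solves \eqref{eq:ode} with $U(1)=L$.
\end{lemma}

\begin{proof}
The set $\M$ is compact and $B$ is upper semicontinuous, so $B$ has a
maximizer over $\M$. We prove that every such maximizer $\pi$ belongs to
$\M_k$ and has the stated form. The maximizers over $\M$ and over $\M_k$
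then coincide, and the lemma follows.

The pair $(\mu,\nu)$ is irreducible with domain $(-L,L)$. We apply to the
reward $\1_{\{y=x-k\}}$ the duality and attainment theorem for nonnegative
Borel rewards \cite[Theorem~7.4, with Theorem~3.2 and Remark~4.10]{BNT}.
It provides a Borel function $\chi:(-L,L)\to(-\infty,\infty]$, finite
almost everywhere, and affine functions $\ell_x$ such that, for almost
every $x$,
\begin{equation}\label{eq:BNT}
 \chi(y)-\ell_x(y)\geq\1_{\{y=x-k\}}\qquad\text{for all }y\in(-L,L),
\end{equation}
with equality $\pi$-almost everywhere. Let $\bar\chi$ be the largest
convex minorant of $\chi$, and let $a(x)$ be the slope of $\ell_x$. Put
\[
 \Delta_x=\bar\chi-\ell_x\geq0,\qquad C_x=\{\Delta_x=0\},\qquad
 m(x)=x+\frac{kp(x)}{1-p(x)}.
\]
The number $m(x)$ is the mean of the part of $\pi_x$ off $x-k$. That part
is carried by the interval $C_x$ and by the set $\{\chi=\bar\chi\}$. In
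particular, $\chi=\bar\chi$ at almost every $y\in(-L,1-k)$ with
$p(y+k)<1/L$. Consequently, for all $x$ in a set $\XX\subset(-1,1)$ of
full measure, \eqref{eq:BNT} holds, $p(x)\leq1/L$, $m(x)\in C_x$, and
\begin{equation}\label{eq:complementary}
\begin{aligned}
 p(x)>0&\implies x>b\ \text{ and }\ \Delta_x(x-k)\leq1,\\
 x>b\ \text{ and }\ p(x)<1/L&\implies\Delta_x(x-k)\geq1.
\end{aligned}
\end{equation}
All sources below are taken in $\XX$. Each $\ell_x$ supports $\bar\chi$.
Thus equal slopes give equal lines, and $a(x)<a(x')$ implies
$\sup C_x\leq\inf C_{x'}$.

\medskip\noindent\emph{1. The slope is nondecreasing.}
Suppose that $x<x'$ and $a(x)>a(x')$. Then $m(x')\leq m(x)$, so
$p(x)>p(x')$. By \eqref{eq:complementary},
$\Delta_x(x-k)\leq1\leq\Delta_{x'}(x'-k)$. On the other hand,
$\ell_{x'}\geq\ell_x$ at $m(x')$, so $\ell_{x'}>\ell_x$ at $x'-k$. Since
$\Delta_x$ is nonincreasing to the left of $m(x)$, we get
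$\Delta_{x'}(x'-k)<\Delta_x(x'-k)\leq\Delta_x(x-k)$, a contradiction.

\medskip\noindent\emph{2. The constraint holds.}
Otherwise there is a point $(x,y)$ with $-L<y<x-k$ and
$\chi(y)=\ell_x(y)$. The number $x'=y+k$ lies in $(-1,x)$, because
$k\geq\lambda$. As $\nu$ is absolutely continuous, we may choose the point
so that $x,x'\in\XX$. Now $\bar\chi=\ell_x$ on $[y,m(x)]$ and $m(x')>y$,
so $a(x')\geq a(x)$. Step~1 gives $\ell_{x'}=\ell_x$. This contradicts
\eqref{eq:BNT} at $(x',y)$.

\medskip\noindent\emph{3. The slope is strictly increasing near $1$.}
Put $x_*=\max\{b,L-\kappa\}<1$. For $x>x_*$ we have $m(x)<L<x+\kappa$,
hence $p(x)<1/L$. Suppose that $a(x)=a(x')$ with $x_*<x<x'$. Let
$\Delta=\Delta_{x'}$, $C=C_{x'}$, and
$s_0=\inf\{s\in\XX:a(s)=a(x')\}\leq x$. Since $\Delta(x'-k)\geq1$ and
$\Delta(m(x'))=0$, convexity gives $\Delta>1$ on $(-L,x'-k)$. By
\eqref{eq:complementary}, the sources in $(s_0,x')$ have $p=0$ and send
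all their mass to $C$.

If $s_0=-1$, then by Step~2 no source reaches $(-L,x'-k)$, which is
impossible. If $s_0>-1$, every $s<s_0$ satisfies $s\leq m(s)\leq\inf C$,
so $C\subset[s_0,L)$. The target measure of $(s_0,x')$ then lies to the
right of $s_0$. But it has density at most $1/L$, mass $x'-s_0$, and mean
$(s_0+x')/2$. This is impossible as well.

\medskip\noindent\emph{4. The differential equation.}
By Step~3, $C_x=\{m(x)\}$ for all but countably many $x>x_*$. For such
$x$, smaller sources send no mass above $m(x)$, and larger sources send
all their mass off the line to $[m(x),L)$. Hence $m(x)\to L$ as
$x\uparrow1$. Once $m(x)>1-k$, we have
\[
 \frac{L-m(x)}L=\int_x^1(1-p(s))\dd s=\int_x^1\frac{k\dd s}{m(s)-s+k}.
\]
This is the integral form of \eqref{eq:ode}.
\end{proof}

\begin{theorem}\label{thm:non-small}
If $\lambda\leq k<1$, there is no common optimizer.
\end{theorem}

\begin{proof}
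Suppose that $\pi$ is a common optimizer. By Lemma~\ref{lem:reduction}(b),
Lemma~\ref{lem:top} applies. We have $w(1)=\lambda<\kappa$ and
$w'(1)=\lambda(k-1)/(\lambda+k)<0$. Choose $s_1\in(1-k,1)$ such that, on
$[s_1,1]$, the conclusion of Lemma~\ref{lem:top} holds, $w$ is strictly
decreasing, and $w<\kappa$. Choose $s_2\in(s_1,1)$ with
\[
 \tau_0:=L-s_2<w(s_1),\qquad\text{and put}\quad I=(s_2-k,1-k).
\]
The sources in $[s_1,1]$ contribute density $p(y+k)<1/L$ on $I$. Hence
\begin{equation}\label{eq:shared}
 \pi\bigl([-1,s_1)\times I\bigr)>0.
\end{equation}
We derive a contradiction by studying these earlier sources.

\medskip\noindent\emph{1. Approximate dual functions.}
The constrained duality theorem \cite[Theorem~5.1 and
Corollary~5.1]{BZZ}, in the form used in \cite[Section~4]{BZ}, states that
for continuous $h$,
\[
 V_k(h)=\sup_{\chi\in C([-L,L])}
 \Bigl\{\int R\chi\dd\mu-\int\chi\dd\nu\Bigr\}.
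\]
Here $R\chi(x)$ is the value at $x$ of the convex envelope of
$y\mapsto h(y-x)+\chi(y)$ on $[-L,L]\cap[x-k,\infty)$. For $h=h_\tau$,
take a maximizing sequence $\chi^n$, and let $\ell_x^n$ be the right
tangent of this envelope at $x$. Then
\[
 G_x^n(y):=h_\tau(y-x)+\chi^n(y)-\ell_x^n(y)\geq0\quad\text{for }y\geq x-k,
 \qquad \int G^n\dd\pi\to0.
\]
After passing to a subsequence, $G^n\to0$ $\pi$-almost everywhere. Do this
for each $\tau$ in a countable dense set
$\mathcal T\subset[\tau_0,\infty)$ containing $\tau_0$.

Discarding null sets, we find a Borel set
$\Gamma\subset\{y\geq x-k\}$ of full $\pi$-measure with the following
properties. On $\Gamma$, $G^n\to0$ for every $\tau\in\mathcal T$. If the
section $\Gamma_x$ is nonempty, it carries $\pi_x$, and $\pi_x$ has mean
$x$. For $x\geq s_1$, a nonempty section equals $\{x-k,U(x)\}$. Finally,
every target in $I$ that occurs in $\Gamma$ belongs to
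$I_0=\{y\in I:(y+k,y)\in\Gamma\}$, which is dense in $I$. Below, all
sources have nonempty sections, and all limits in $n$ refer to a fixed
$\tau\in\mathcal T$.

\medskip\noindent\emph{2. The limits.}
For $x>s_2$, the cost $h_\tau(y-x)$ vanishes on $[-L,L]$. If $s_2<x<x'$,
the affine function $\ell_{x'}^n-\ell_x^n$ therefore equals
$G_x^n-G_{x'}^n$. Its lower limit is nonnegative at $x'-k$ and $U(x')$.
Its upper limit is nonpositive at $U(x)$, which lies strictly between
them. Hence it tends to zero. Subtracting one affine function from
$\chi^n$ and from all $\ell^n_x$, we may assume that $\ell_x^n\to0$ for
all $x>s_2$. Then
\begin{equation}\label{eq:flat}
 \chi^n\to0\ \text{ on }I_0,\qquad \liminf\chi^n\geq0\ \text{ on }(s_2-k,L].
\end{equation}
Let $A$ be the set of $a<s_1$ for which $\Gamma_a$ meets $I$. It is
analytic, hence Lebesgue measurable, and it has positive measure by
\eqref{eq:shared}. Let $a\in A$ and $a+z\in\Gamma_a\cap I$. By
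\eqref{eq:flat}, $\limsup\ell_a^n(y)\leq h_\tau(y-a)$ on $I_0$, and
$\ell_a^n(a+z)\to h_\tau(z)$. As $I_0$ is dense in $I$ and $h_\tau$ is
differentiable, $\ell_a^n$ converges to the tangent
\begin{equation}\label{eq:tangent}
 \ell_a(y)=(z-\tau)_+\Bigl(y-a-\frac{z+\tau}2\Bigr).
\end{equation}

We claim that $z>\tau_0$. Otherwise take $\tau=\tau_0$. Then $\ell_a=0$,
so $\liminf\chi^n(y)\geq0$ for $a-k\leq y\leq a+z$. By \eqref{eq:flat},
the same holds for all $y\geq a-k$. Choose $s\in(s_1,s_2)$ with
$w(s)>\tau_0$. The lower limit of $\ell_s^n$ is nonnegative at $s-k$ and
positive at $U(s)$. Its upper limit is nonpositive on $I_0$, which lies
between $s-k$ and $s$. This is impossible for affine functions.

For $\tau=\tau_0$, the slope of \eqref{eq:tangent} is $z-\tau_0$. Thus
$z=z(a)$ is determined by $a$, and $\tau_0<z(a)\leq2-k$. For
$y\in\Gamma_a$, we have $\chi^n(y)\to\ell_a(y)-h_\tau(y-a)$. Therefore
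\begin{equation}\label{eq:pair}
 \ell_a(y)-h_\tau(y-a)\geq\ell_{a'}(y)-h_\tau(y-a'),\qquad
 a,a'\in A,\quad y\in\Gamma_a,\quad y\geq a'-k.
\end{equation}
By continuity, this holds for every $\tau\geq\tau_0$.

\medskip\noindent\emph{3. The function $z$ decreases at a positive rate.}
Replace $A$ by a subset of positive measure and diameter at most $\tau_0$.
Let $a<a'$ in $A$, and write $z=z(a)$, $z'=z(a')$. The source $a'$ has a
target $y=a'-v$ with $0\leq v\leq k$. Apply \eqref{eq:pair} at this point,
with $a,a'$ exchanged and $\tau=\tau_0$. Both cost terms vanish, and the
inequality becomes
\[
 (z-z')\Bigl(v+\frac{z+z'}2\Bigr)\geq(z-\tau_0)(a'-a).
\]
The second factor on the left lies in $(0,2]$. Hence
\begin{equation}\label{eq:rate}
 z(a)-z(a')\geq\tfrac12(z(a)-\tau_0)(a'-a)>0.
\end{equation}

\medskip\noindent\emph{4. The other target lies on the line.}
Let $A'$ be the set of points of $A$ that are limits of larger points of
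$A$. The set $A\setminus A'$ is countable. Let $a\in A'$, $z=z(a)$, and
$y\in\Gamma_a$ with $y>a-k$. Choose $a'\in A$ with $a<a'\leq y+k$. By
\eqref{eq:rate}, $\ell_{a'}=0$ for $\tau$ near $z$. If $y>a+z$, then
\eqref{eq:pair} fails for $\tau=z$. If $y<a+z$, it fails for $\tau$
slightly below $z$, because both cost terms vanish and $\ell_a(y)<0$. Thus
\[
 \Gamma_a=\{a-k,\ a+z(a)\},\qquad p(a)=\frac{z(a)}{z(a)+k},\qquad a\in A'.
\]

\medskip\noindent\emph{5. A concave corner.}
By \eqref{eq:rate}, $p$ is injective on $A'$, so $p<1/L$ almost everywhere
on $A'$. The set $A'-k$ therefore receives positive mass from off the
line. All but countably many points of $A'$ are limits of $A'$ from both
sides. Hence there are such a point $a\in A'$ and a source $s<a$ with
$(s,a-k)\in\Gamma$. For $a'\in A'$ with $a'>s$, put
\[
 \Psi_\tau(a')=\ell_{a'}(a'-k)+h_\tau(a'-k-s).
\]
For $\tau\in\mathcal T$ we have $\chi^n(a'-k)\to\ell_{a'}(a'-k)$. Thus
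$\limsup\ell_s^n(a'-k)\leq\Psi_\tau(a')$, and
$\ell_s^n(a-k)\to\Psi_\tau(a)$. It follows that, for $s<a_-<a<a_+$ with
$a_\pm\in A'$,
\begin{equation}\label{eq:corner}
 \frac{\Psi_\tau(a)-\Psi_\tau(a_-)}{a-a_-}
 \leq\frac{\Psi_\tau(a_+)-\Psi_\tau(a)}{a_+-a}.
\end{equation}
By continuity we may take $\tau=z(a)$. Then $\ell_a=\ell_{a_+}=0$, while
\eqref{eq:tangent} and \eqref{eq:rate} give
\[
 \ell_{a_-}(a_--k)\leq-k\bigl(z(a_-)-z(a)\bigr)
 \leq-\tfrac k2(z(a)-\tau_0)(a-a_-).
\]
Let $a_\pm\to a$ in \eqref{eq:corner}. The cost terms have the same limit
on both sides, so $k(z(a)-\tau_0)/2\leq0$. This contradicts Step~2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Feasibility is Proposition~\ref{prop:feasibility}. Cases
\ref{item:two}--\ref{item:free} cover exactly the pairs with
$k\geq k_*(\lambda)$ or $k=\lambda\geq1$. In these cases,
Theorems~\ref{thm:three} and~\ref{thm:two} and
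Proposition~\ref{prop:unique} show that $\pi_k$ is the only common
optimizer. By Lemma~\ref{lem:reduction}(c), it is the only minimizer of
each cost with strictly convex derivative. The statement about $\Phi$ is
part of Theorem~\ref{thm:three}. Every other feasible pair is covered by
Theorem~\ref{thm:non-large} or Theorem~\ref{thm:non-small}.
\end{proof}

\section{Examples}\label{sec:examples}

Both constrained regimes contain couplings with piecewise affine maps.

\begin{example}[The threshold $k=1$]
Let $0<\lambda<1$ and $k=1$, so that $b=-\lambda$. On $[b,1]$, equation
\eqref{eq:ode} gives $w=\lambda$. The source $x$ goes to $x-1$ and
$x+\lambda$ with weights $\lambda/L$ and $1/L$. The residual density is
$(1-\lambda)/L$ on $[-L,0]$, and for $-1\leq x\leq b$,
\[
 D(x)=-1-\frac{\lambda(x+1)}{1-\lambda},\qquad
 U(x)=x+\frac{\lambda(x+1)}{1-\lambda}.
\]
With the marginals normalized as probability measures, the minimal third
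moment is $\mathbb E[(Y-X)^3]=-\lambda(1-\lambda)(5+3\lambda)/8$. The
problem remains feasible for $\lambda\leq k<1$, but then has no common
optimizer.
\end{example}

\begin{example}[The case $L=3$]
Let $\lambda=2$. At the feasibility threshold $k=2$, the common optimizer
has the conditional laws
\[
 \tfrac13\delta_{x-2}+\tfrac16\delta_{-(x+1)/2}+\tfrac12\delta_{3(x+1)/2}.
\]
By uniqueness, no coupling on two graphs minimizes the cubic cost. Since
$k_*(2)=4$, there is no common optimizer for $2<k<4$. For $k\geq4$ the
constraint is void.
\end{example}

\section{Conclusion}\label{sec:conclusion}

Table~\ref{tab:regimes} collects the regimes of Theorem~\ref{thm:main}.
Each piece of the threshold has a direct meaning. The condition $k\geq1$
says that the solution $w$ of \eqref{eq:ode} with $w(1)=\lambda$ is
nondecreasing. The condition $k\geq\lambda^2$ says that the weight $p(1)$
does not exceed the target density $1/L$. The condition
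$(\lambda^2-2)k\geq\lambda^3$ says that the intervals $[\hD(t),\hU(t)]$
are nested on all of $[b,1]$.

\begin{table}[ht]
\centering
\caption{The common optimizer for $\lambda\leq k<\lambda+2$. Smaller
values of $k$ are infeasible, and larger ones give the left-curtain
coupling.}
\label{tab:regimes}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}llll@{}}
\toprule
Width & None exists & Two graphs & Three graphs\\
\midrule
$0<\lambda<1$ & $\lambda\leq k<1$ & $k\geq1$ & --\\
$\lambda=1$ & -- & $k\geq1$ & --\\
$1<\lambda<2$ & $\lambda<k<\lambda^2$ & $k\geq\lambda^2$ & $k=\lambda$\\
$\lambda=2$ & $2<k<4$ & -- & $k=2$\\
$\lambda>2$ & $\lambda<k<\lambda^3/(\lambda^2-2)$ & --
 & $k=\lambda$ or $k\geq\lambda^3/(\lambda^2-2)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Other marginals]
The dual argument gives a sufficient condition that does not involve
uniformity. Let $x_-<b<x_+$, and let $D,U$ be continuous on $[x_-,x_+]$
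with $D(x_-)=U(x_-)=x_-$. Assume that $D$ is strictly decreasing on
$[x_-,b]$, that $D(x)=x-k$ on $[b,x_+]$, that $x_+-k\leq U(b)$, and that
$U(x)-x$ is nondecreasing. Then \eqref{eq:window} is immediate, and the
definitions of Section~\ref{sec:dual} and Lemma~\ref{lem:contact} carry
over. The function $E$ is nondecreasing, so Steps~1 and~2 in the proof of
Theorem~\ref{thm:two} already give $G\geq0$. Every martingale coupling
carried by these two graphs is therefore a common optimizer for its own
marginals. This supplies an optimality criterion for the conditional
construction in \cite[Remark~6.1]{BZ}.
Theorems~\ref{thm:non-large} and~\ref{thm:non-small} show that some
condition beyond feasibility is needed. We do not have a necessary and
sufficient one for general marginals.
\end{remark}

\end{document}
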